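\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\K}{\mathcal K}
\newcommand{\Law}{\mathcal L}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\tO}{\tilde{\mathcal O}}
\newcommand{\ip}[1]{\langle #1\rangle}

\begin{document}
\begin{center}
{\bf\Large Decentralized Sampling under Private Constraints\\[2pt] with Nearly Linear Communication}\\[8pt]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study how much a network must communicate to sample from a strongly log-concave posterior on an intersection of convex sets in $\R^d$, when each set is known to one agent only. We propose Decentralized Multiscale Langevin Dynamics (DE-MLD), which uses local gradients, local projections and shared randomness. Started at an interior point whose potential is within $\mathcal O(d)$ of the minimum, it reaches total variation error $\varepsilon$ with $\tO(d\sqrt{\kappa_*})$ expected bits per link. Here $\kappa_*$ is a condition number that stays finite under hard constraints: smoothness is replaced by the width of a Gaussian that fits inside the target. At fixed $\kappa_*$, the accuracy, the number of agents and the Moreau--Yosida parameter enter only through logarithms. For a standard Gaussian restricted to private sets containing the unit ball, the cost is $\tO(d^{3/2})$ in general and $\tO(d)$ for polytopes with polynomially many facets. Known constrained samplers give bounds of order $d^2$ or more, even from a warm start. We also show that $\Omega(d)$ bits are necessary when $\kappa_*=1$, and that polynomial communication then requires $\tilde\Omega(d^{1/3})$ rounds.
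\end{abstract}

\section{Introduction}
In decentralized Bayesian learning, $N$ agents hold disjoint parts of a data set and exchange messages along the edges of a connected graph $\mathcal G$. Agent $i$ knows a convex function $f_i:\R^d\to\R$, its negative log-likelihood plus a share of the negative log-prior. Constraints are often as local as likelihoods. An observation with bounded noise confines the parameter to a slab that only its owner knows, and an agent may have resource or safety limits of its own. We therefore let agent $i$ also hold a closed convex set $\K_i$. The goal is to sample from
\begin{equation}\label{eq:target}
\pi(x)\propto e^{-f(x)}\mathbf 1_{\K}(x),\qquad f:=\sum_{i=1}^Nf_i,\qquad \K:=\bigcap_{i=1}^N\K_i .
\end{equation}
No agent can project onto $\K$, or even test membership in it, alone. (``Private'' refers to who holds the input; we make no claim of differential privacy.) Writing down a sample takes $d$ numbers. We ask whether the network can produce one with about that much communication, and what quantity governs the cost when the target is not smooth.

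\section{Related Work}
Decentralized Langevin algorithms were first analyzed for smooth targets on $\R^d$; see \cite{GGHZ}. Islam and Zhu \cite{IZ} introduced the constrained problem, with a set known to all agents. Their algorithm, DE-PSGLD, divides a Moreau--Yosida penalty \cite{BDMP} among the agents. With the other parameters fixed, they obtain 2-Wasserstein error $\tO(\varepsilon)$ after $\tO(d/\varepsilon^{18})$ iterations, each sending $d$ numbers per link. The cost comes from the penalty, which must be stiff to keep the bias small. Their division of the penalty is our starting point, because it still makes sense when the sets differ.

Centralized samplers can also be run over a network. Projected and penalized Langevin methods \cite{BEL,BDMP,GHZ} use a $d$-dimensional vector per step and polynomially many steps in $d$ and $1/\varepsilon$. The composite samplers of \cite{LST,LC} have high accuracy, and \cite{LC} needs only $\tO(\kappa\sqrt d)$ gradients at condition number $\kappa$. However, they call an oracle that samples a Gaussian restricted to $\K$. For a shared set this is a local computation, while for private sets it is the problem to be solved. Samplers based on membership queries \cite{CV,KVZ} do apply, since with shared randomness a query costs $\mathcal O(1)$ bits per link. For a standard Gaussian restricted to a body containing the unit ball, they use $\tO(d^2)$ queries from a warm start \cite[Corollary C.26]{LPST}. Nearly $d^2$ membership queries are necessary for uniform sampling from general bodies \cite{Vem}. We know of no earlier subquadratic communication bound for \eqref{eq:target}.

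We use several ideas from elsewhere. The accelerated rate comes from the entropy estimate of Mitra, Srinivasan, Wang and Wibisono \cite{MSWW}; see also Lu \cite{Lu}. We transfer it to our dynamics by representing friction through harmonic oscillators, as in \cite{FKM,Zw}. Thermostats with many time scales are used in molecular simulation \cite{CBP}. Simulating a process at a cost close to its relative entropy, by rejection sampling in short blocks, is the method of protocol compression \cite{HJMR,BBCR}. Rejection sampling of diffusion paths appears in \cite{BR}, and norm estimation by linear sketches in \cite{AMS}. The new step is a diffusion that mixes at the accelerated rate and whose paths have small relative entropy with respect to a Gaussian process, with only logarithmic dependence on the stiffness of the penalty. Our contributions are as follows.
\begin{itemize}
\item We give a polynomial-time protocol for \eqref{eq:target} whose communication is governed by $\sqrt{\kappa_*}$ and is polylogarithmic in $1/\varepsilon$. It needs no warm start (Theorem~\ref{thm:main}).
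\item We bound $\kappa_*$ by the inner radius of $\K$, by its number of facets, and by the covariance of $\pi$ alone (Corollary~\ref{cor:geom}).
\item We show that the bound is optimal up to logarithms when $\kappa_*$ is polylogarithmic, and that private constraints force polynomially many rounds (Theorem~\ref{thm:lower}).
\end{itemize}

\section{Background and Problem Setup}
Throughout, $Z$ is a standard Gaussian vector in $\R^d$, and $C,c>0$ are universal constants that may change from line to line. We write $\Law(X)$ for the law of $X$, $\mathcal W_2$ for the 2-Wasserstein distance, and $\|x\|_{\K}:=\inf\{t>0:x\in t\K\}$ for the gauge of $\K$.

\subsection{Langevin Dynamics}
For a potential $U$ and a friction $\omega>0$, the kinetic Langevin diffusion is
\[
dX=P\,dt,\qquad dP=-(\nabla U(X)+\omega P)\,dt+\sqrt{2\omega}\,dB .
\]
Its relative entropy with respect to the force-free process grows at rate $\E\|\nabla U(X)\|^2/(4\omega)$. This measures how much must be said about the force to specify a path. The rate diverges polynomially as a penalty becomes stiff, and increasing $\omega$ to compensate slows the mixing. We will avoid this tradeoff by using all dyadic frictions at once.

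We rely on the following result. It is \cite[Theorem 2]{MSWW} for one iteration with a uniform integration time. That statement has $T^2=27/8$, and rescaling space and time gives every $T>0$.

\begin{lemma}[\cite{MSWW}]\label{lem:msww}
Let $V$ be convex and $C^2$ with Lipschitz gradient, and let $\nu_*\propto e^{-V}$ be a probability measure. Let $\nu$ have a positive density, a finite second moment and $\KL(\nu\|\nu_*)<\infty$. Solve $\ddot q=-\nabla V(q)$ from $(q(0),\dot q(0))\sim\nu\otimes\mathcal N(0,I)$, and let $\tau$ be independent and uniform on $[0,T]$. Then
\[
\KL(\Law(q(\tau))\|\nu_*)\le\tfrac89\KL(\nu\|\nu_*)+\tfrac1{3T^2}\mathcal W_2^2(\nu,\nu_*).
\]
\end{lemma}

\subsection{Decentralization}
The agents share a source of randomness that is independent of their inputs, and local computation is in real arithmetic. Our only communication primitive is a \emph{network sum}: each agent supplies one fixed-point number, and all agents learn the total. The numbers will have logarithmically many bits. On a breadth-first spanning tree, a sum takes two such messages per link and $\mathcal O(\operatorname{diam}\mathcal G)$ rounds. With a symmetric doubly stochastic gossip matrix of spectral gap $1-\rho$, as in \cite{IZ}, it takes $\tO(1/\sqrt{1-\rho})$ rounds of scalar Chebyshev gossip \cite{SBBLM} followed by rounding.

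\section{Main Results}
\begin{assumption}\label{as:K}
The sets $\K_i$ are closed and convex, and $B(0,r)\subset\K\subset B(0,R)$ for some $0<r\le R$.
\end{assumption}
\begin{assumption}\label{as:f}
Each $f_i$ is convex and $L$-smooth, with $\|\nabla f_i(0)\|\le LR$. The sum $f$ is $\mu$-strongly convex.
\end{assumption}
The agents know $d,N,r,R,L,\mu$ and the accuracy $\varepsilon\in(0,1)$. Put
\[
\Theta:=d+N+L/\mu+R\sqrt\mu+1/(r\sqrt\mu)+1/\varepsilon .
\]
In our bounds, $\tO$ hides a factor $C\log^C\Theta$. In particular, $L$ may be a very loose upper bound. The initial gap and the relevant level set are
\[
\Delta:=f(0)-\min_\K f,\qquad \mathcal S:=\Big\{x\in\K:\ f(x)\le\min_\K f+10(d+\Delta)\Big\}.
\]
Let $\sigma>0$ be any number such that $\PP(x_0+\sigma Z\in\mathcal S)\ge3/4$ for some $x_0\in\R^d$, and define
\begin{equation}\label{eq:kappa}
\kappa_*:=\max\{1,\ 1/(\mu\sigma^2)\}.
\end{equation}
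The agents need not know $\Delta$, $x_0$ or $\sigma$, so our bounds hold for the best choice of $\sigma$.

\subsection{Distance Between $\pi^\gamma$ and $\pi$}
Each agent penalizes the distance to its own set. With $\mathcal P_{\K_i}$ the Euclidean projection, let
\[
U_i(x):=f_i(x)+\frac1{2\gamma}\|x-\mathcal P_{\K_i}(x)\|^2,\qquad U:=\sum_{i=1}^NU_i,\qquad \pi^\gamma\propto e^{-U}.
\]
Then $U$ is $\mu$-strongly convex and $\Lambda$-smooth, where $\Lambda:=N(L+1/\gamma)$. The next estimate is of a standard kind; compare \cite{BDMP}. All lemmas from here on are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:bias}
Let $A:=d+2NLR^2$ and $\gamma:=(\varepsilon r/(20A))^2$. Then $\TV(\pi^\gamma,\pi)\le\varepsilon/4$ and $\min U\ge\min_\K f-1$.
\end{lemma}
We fix this value of $\gamma$.

\subsection{Decentralized Multiscale Langevin Dynamics}\label{sec:alg}
To describe the algorithm, rescale space so that $\mu=1$. Set
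\[
T:=5,\qquad J:=\lceil\log_2(10\Lambda^2)\rceil,\qquad \omega_j:=2^{j-1}/T\quad(1\le j\le J),
\]
so that $\omega_J\ge\Lambda^2$. We attach $J$ momenta to a single position:
\begin{equation}\label{eq:mld}
dX=\sum_{j=1}^JP_j\,dt,\qquad dP_j=-\big(\nabla U(X)+\omega_jP_j\big)\,dt+\sqrt{2\omega_j}\,dB_j ,
\end{equation}
where $B=(B_1,\dots,B_J)$ is a standard Brownian motion in $\R^{Jd}$. An \emph{epoch} starts at a point $X_0$, draws independent standard Gaussian momenta $P_j(0)$ and an independent uniform $\tau\in[0,T]$, and returns $X_\tau$.

We rewrite an epoch so that the inputs appear only as a drift added to $B$. For a path $F$ in $\R^d$, define $\beta_t[F]=(\beta_{1,t},\dots,\beta_{J,t})\in\R^{Jd}$ by
\begin{equation}\label{eq:beta}
p_j(t):=-\int_0^te^{-\omega_j(t-u)}F_u\,du,\qquad
\beta_{j,t}:=\frac j2\sqrt{\omega_{j+1}}\,p_{j+1}(t)\ \ (j<J),\qquad
\beta_{J,t}:=-\frac{JF_t}{\sqrt{2\omega_J}} .
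\end{equation}
For a path $Y=(Y_1,\dots,Y_J)$ in $\R^{Jd}$, define
\begin{equation}\label{eq:X}
\mathsf X_t[Y]:=X_0+\sum_{j=1}^J\left(\frac{1-e^{-\omega_jt}}{\omega_j}P_j(0)+\sqrt{2\omega_j}\int_0^te^{-\omega_j(t-u)}Y_j(u)\,du\right).
\end{equation}

\begin{lemma}\label{lem:rep}
Let $X$ solve \eqref{eq:mld} and put $Y(t):=B(t)+\int_0^t\beta_u[\nabla U(X)]\,du$. Then $X=\mathsf X[Y]$.
\end{lemma}
Thus it suffices for the agents to agree on $Y$. Since $\beta$ is linear, the drift of $Y$ is a sum of terms that the agents can compute locally.

Let $n=2^h$, $\eta=T/n$ and $\underline t=\eta\lfloor t/\eta\rfloor$. Given $y_1,\dots,y_n\in\R^{Jd}$, let $\bar Y(t)=\sqrt\eta\sum_{l\le t/\eta}y_l$, and let $\hat X_t$ be the projection of $\mathsf X_{\underline t}[\bar Y]$ onto $B(0,\eta^{-1/4})$. Define
\begin{equation}\label{eq:b}
b_k^{(i)}:=\sqrt\eta\;\beta_{(k-1)\eta}[\nabla U_i(\hat X)],\qquad b_k:=\sum_{i=1}^Nb_k^{(i)} .
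\end{equation}
Agent $i$ computes $b_k^{(i)}$ from $y_1,\dots,y_{k-1}$ and the initial data, using $k$ gradients and projections. The discretized epoch is
\begin{equation}\label{eq:chain}
y_k=b_k(y_1,\dots,y_{k-1})+\xi_k,\qquad \xi_k\ \text{i.i.d.}\ \mathcal N(0,I_{Jd}).
\end{equation}

The agents generate \eqref{eq:chain} in blocks, without transmitting any $b_k$. Fix an integer $\ell$ and put $\theta=\ell^{-2}$. For $1\le k\le n$, let $\lev(k):=h-v$, where $2^v$ is the largest power of two dividing $k$. Suppose that $y_1,\dots,y_a$ have been accepted. The next block is produced as follows.
\begin{enumerate}
\item \emph{Propose.} From the shared randomness, draw independent standard Gaussian vectors $y_l$, $z_l'$ and $z_l^1,\dots,z_l^{\ell^3}$ for $a<l\le n$. Evaluate the local drifts along this proposal.
\item \emph{Choose the end of the block.} For $k>a$ let
\[
\hat E(k)^2:=\ell^{-3}\sum_{m=1}^{\ell^3}\Big(\sum_{a<l\le k}\ip{b_l,z_l^m}\Big)^2 ,
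\]
which costs $\ell^3$ network sums. Say that $k$ \emph{fires} if $k=n$, or if $k>a$ and $\hat E(k)\ge(1+\lev(k))\theta$. Starting from $(0,n]$, bisect $h$ times, keeping the left half if the midpoint fires and the right half otherwise. Let $k$ be the remaining index.
\item \emph{Accept or reject.} With two network sums, compute $S=\sum_{a<l\le k}\ip{b_l,y_l}$ and $S'=\sum_{a<l\le k}\ip{b_l,z_l'}$. Using a shared coin, accept $y_{a+1},\dots,y_k$ with probability $e^{S-1}\cos S'$, clipped to $[0,1]$. Otherwise return to Step 1.
\end{enumerate}
Each agent's contribution to a sum is truncated to $[-e^\ell,e^\ell]$ and rounded to a multiple of $e^{-\ell}/N$.

Once $y_1,\dots,y_n$ are accepted, let $\hat Y$ interpolate the grid values of $\bar Y$ by independent Brownian bridges. The epoch returns $\mathsf X_\tau[\hat Y]$. Given $y$, $\tau$ and the initial data, this is an explicit Gaussian vector, which the agents draw from the shared randomness.

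DE-MLD starts from $\mathcal N(0,I/(2\Lambda))$ and runs $\lceil C\log\Theta\rceil$ epochs, with $n\le\Theta^C$ and $\ell=\mathcal O(\log\Theta)$ chosen in Appendix~\ref{app:main}. One last sum tests whether the result lies in $\K$. If it does not, or if the cap on the number of sums set in Appendix~\ref{app:main} is reached, the agents output $0$.

\subsection{Convergence Analysis}
\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:K} and~\ref{as:f}, DE-MLD gives all agents the same point $x\in\K$, and $\TV(\Law(x),\pi)\le\varepsilon$. The expected number of network sums is
\[
\tO\big((d+\Delta)\sqrt{\kappa_*}\big).
\]
Each sum involves numbers of $\mathcal O(\log\Theta)$ bits, so the same bound holds for the expected number of bits on each link of any connected network. Each agent performs at most $\Theta^C$ arithmetic operations, evaluations of $\nabla f_i$ and projections onto $\K_i$.
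\end{theorem}
Both laws are supported on $\K$, so also $\mathcal W_2(\Law(x),\pi)\le2R\sqrt\varepsilon$. The communication is therefore polylogarithmic in the 2-Wasserstein accuracy as well.

\begin{corollary}\label{cor:geom}
Suppose that $\Delta=\mathcal O(d)$. Let $L_f$ be the smoothness constant of the sum $f$, and let $\kappa=L_f/\mu$. The expected number of bits per link is at most each of the following:
\begin{enumerate}
\item[(a)] $\tO\big(d\sqrt\kappa+d^{3/2}/(r\sqrt\mu)\big)$, for arbitrary convex sets;
\item[(b)] $\tO\big(d\sqrt\kappa+d\sqrt{\log(m+1)}/(r\sqrt\mu)\big)$, if $\K$ is an intersection of $m$ half-spaces;
\item[(c)] $\tO\big(d/\sqrt{\mu\lambda_{\min}(\Sigma)}\big)$, where $\Sigma$ is the covariance matrix of $\pi$.
\end{enumerate}
\end{corollary}
For a Gaussian target, $1/(\mu\lambda_{\min}(\Sigma))$ is the usual condition number. By (c), constraints of any shape allow nearly linear communication unless they make the posterior narrow in some direction.

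For the lower bounds, let $\mathcal I_d$ be the class of two-agent instances with $\mu=r=1$, $L=R=d^2$, $\Delta\le d$ and $\kappa_*=1$. DE-MLD samples from these with $\tO(d)$ bits.

\begin{theorem}\label{thm:lower}
Let $d$ be large. Consider a two-party protocol, with shared randomness and unrestricted local computation, in which the output of agent 2 is within total variation $1/4$ of $\pi$ on every instance in $\mathcal I_d$.
\begin{enumerate}
\item[(a)] On some instance, the protocol exchanges at least $cd$ bits in expectation.
\item[(b)] If it always exchanges at most $\mathcal B$ bits, where $\mathcal B\ge d$, then it needs at least $c(d/\log\mathcal B)^{1/3}$ rounds in the worst case.
\end{enumerate}
\end{theorem}
These three results are proved in Appendices~\ref{app:main}, \ref{app:cor} and~\ref{app:lower}.

\section{Examples}
We report no experiments. The polynomial bound on local computation is large, and we have not tried to make it practical.

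\textbf{Regression with bounded noise.} Take a standard Gaussian prior and polynomially many observations $w_l=\ip{a_l,x}+e_l$, where $\|a_l\|\le1$ and the $e_l$ are independent and uniform on $[-2,2]$. The posterior is the prior restricted to slabs, each known only to the owner of that observation. If all $|w_l|\le1$, then $r=1$ and $\Delta=0$. After a negligible truncation to a large cube, Corollary~\ref{cor:geom}(b) gives $\tO(d)$ bits per link. This is the cost of transmitting polylogarithmically many observations.

\textbf{Uniform sampling from an intersection.} Take $f(x)=\|x\|^2/(2R^2)$ and accept a sample $x$ with probability $e^{f(x)-1/2}\ge e^{-1/2}$. This yields an approximately uniform point of $\bigcap_i\K_i$ with $\tO(d^{3/2}R/r)$ bits per link. For polytopes with polynomially many facets, the cost is $\tO(dR/r)$.

\section{Conclusion}
The stiffness of a Moreau--Yosida penalty costs only logarithmic factors in communication, even when every agent has its own constraint. What remains is the square root of a condition number defined without smoothness. The bound is optimal up to logarithms when $\kappa_*$ is polylogarithmic and $\Delta=\mathcal O(d)$. We have not proved that $d\sqrt{\kappa_*}$ bits are necessary for large $\kappa_*$. We also leave a gap between $\tilde\Omega(d^{1/3})$ and $\tO(d)$ for the number of rounds on $\mathcal I_d$.

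\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We take $\mu=1$ and let $x_*$ be the minimizer of $U$. The quantities $\Lambda$, $\omega_J$, $\Delta$ and $\|x_*\|$ are at most $\Theta^C$, and $J=\mathcal O(\log\Theta)$. The proof has three steps.
\begin{enumerate}
\item An exact epoch contracts the relative entropy by a constant factor.
\item The drift of $Y$ has expected squared $L^2$ norm $\tO((d+\Delta)\sqrt{\kappa_*})$, also far from equilibrium.
\item The number of sums needed to simulate an epoch is nearly proportional to this squared norm.
\end{enumerate}

\subsection{Convergence of the exact dynamics}
The vector field $(\sum_jP_j,-\nabla U,\dots,-\nabla U)$ is divergence-free and conserves $U(X)+\frac12\sum_j\|P_j\|^2$. The remaining terms of \eqref{eq:mld} are Ornstein--Uhlenbeck dynamics. Hence $\pi^\gamma\otimes\mathcal N(0,I_{Jd})$ is invariant. In particular, an inequality of measures $\Law(X_0)\le e^D\pi^\gamma$ is preserved by an epoch.

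\begin{lemma}\label{lem:mix}
If $\KL(\Law(X_0)\|\pi^\gamma)<\infty$, then $\KL(\Law(X_\tau)\|\pi^\gamma)\le0.95\,\KL(\Law(X_0)\|\pi^\gamma)$.
\end{lemma}

\begin{lemma}\label{lem:fit}
There are $d\le D\le C(d\log\Theta+\Delta)$ and $c/\sqrt{\kappa_*\log\Theta}\le s\le1$ such that
\[
\mathcal N(0,I/(2\Lambda))\le e^D\pi^\gamma\qquad\text{and}\qquad \E U(x_0+sZ)\le\min U+D .
\]
\end{lemma}

\subsection{$L^2$ bound on the drift}
This is the central estimate. The smoothness $\Lambda$ enters it only through $J$.
\begin{lemma}\label{lem:energy}
With $D$ and $s$ as in Lemma~\ref{lem:fit}, if $\Law(X_0)\le e^D\pi^\gamma$, then
\[
\E\int_0^T\|\beta_t[\nabla U(X)]\|^2dt\le CJ^3D/s .
\]
\end{lemma}

\subsection{Simulation over the network}
\begin{lemma}\label{lem:disc}
There is a universal $C_1$ with the following properties for every $\eta\le1$. First, $\|b_k^{(i)}\|\le\Theta^{C_1}\eta^{1/4}$ for all arguments. Second, suppose $\Law(X_0)\le e^D\pi^\gamma$. Let $Y$ be as in Lemma~\ref{lem:rep}, and let $\hat Y$ be built from \eqref{eq:chain}. Then the laws of $(X_0,P(0),Y)$ and $(X_0,P(0),\hat Y)$ are within total variation $\Theta^{C_1}\eta^{1/4}$. Moreover, when $b_k$ is evaluated on the normalized increments of $Y$,
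\[
\E\sum_{k=1}^n\|b_k\|^2\le\min\big\{\Theta^{C_1},\ CJ^3D/s+\Theta^{C_1}\eta^{1/2}\big\}.
\]
\end{lemma}

\begin{lemma}\label{lem:sim}
Fix the initial data. Let $0<\delta<1/2$ and $\ell\ge C\log(n/\delta)$, and suppose that $\|b_k^{(i)}\|\le\theta/N$ for all arguments. The block procedure can be coupled with a solution $y$ of \eqref{eq:chain} so that, with probability at least $1-\delta$, it outputs $y$ and uses at most $4\ell^9(1+\sum_k\|b_k\|^2)$ sums. Here $b_k$ is evaluated on $y$.
\end{lemma}

\subsection{Completing the proof}
Let $m=\lceil C\log\Theta\rceil$. By Lemmas~\ref{lem:bias}, \ref{lem:mix} and~\ref{lem:fit} and Pinsker's inequality, $m$ exact epochs give a point whose law is within $\varepsilon/2$ of $\pi$. Every exact epoch starts from a law at most $e^D\pi^\gamma$.

Let $\mathcal C$ be the sum of $1+\sum_k\|b_k\|^2$ over the exact epochs. Put $\mathcal C_{\max}:=4m(1+\Theta^{C_1})/\varepsilon$, which does not depend on $n$. Lemma~\ref{lem:disc} and Markov's inequality give $\PP(\mathcal C>\mathcal C_{\max})\le\varepsilon/4$.

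Set $\delta=1/(2m\mathcal C_{\max})$ and $\ell=\lceil C\log(n/\delta)\rceil$. Choose a power of two $n\le\Theta^C$ so large that
\[
\Theta^{C_1}\eta^{1/4}\le\min\{\delta,\ \ell^{-2}/N\},
\]
and cap the number of sums in the epochs at $4\ell^9\mathcal C_{\max}$.

Apply Lemmas~\ref{lem:disc} and~\ref{lem:sim} to one epoch after another, using the same $\tau$ for the exact and simulated epochs. This couples the uncapped protocol to the exact epochs. Outside an event of probability at most $2m\delta=1/\mathcal C_{\max}\le\varepsilon/4$, their outputs agree and the protocol uses at most $4\ell^9\mathcal C$ sums.

The capped protocol therefore has error at most $\varepsilon/2+\varepsilon/4+\varepsilon/4$. Replacing an infeasible output by $0$ cannot increase this error. The expected number of sums is at most
\[
4\ell^9(\E\mathcal C+1)+1\le C\ell^9mJ^3D/s=\tO\big((d+\Delta)\sqrt{\kappa_*}\big).
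\]
Every number sent has $\mathcal O(\ell+\log N)$ bits. The cap is polynomial in $\Theta$, and so is the local work for each sum. \qed

\section{Proof of Corollary~\ref{cor:geom}}\label{app:cor}
Let $M=\E\|Z\|_\K$, $x_0=0$ and $1/\sigma=\sqrt{L_f}+16M$. By Markov's inequality, with probability at least $1-\frac18-\frac1{10}>\frac34$ we have both $\pm\sigma Z\in\K$ and $\|Z\|^2\le10d$. On this event,
\[
f(\sigma Z)\le2f(0)-f(-\sigma Z)+L_f\sigma^2\|Z\|^2\le\min_\K f+2\Delta+10d .
\]
Hence $\sqrt{\kappa_*}\le\sqrt\kappa+16M/\sqrt\mu$. We always have $M\le\sqrt d/r$, which gives (a). For $m$ half-spaces with unit outer normals $a_l$, we have $r\|Z\|_\K\le\max\{0,\max_l\ip{a_l,Z}\}$. Then $M\le\sqrt{2\log(m+1)}/r$, which gives (b).

For (c) we use the $M$-estimate of Bizeul and Klartag \cite{BK}: for every isotropic log-concave vector $\xi$ in $\R^d$ and every gauge $\varphi$,
\[
\E\varphi(Z)\le C\log^C(d+1)\,\E\varphi(\xi).
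\]
Let $X\sim\pi$ have mean $\bar x$, and let $\varphi$ be the gauge of $\mathcal S-\bar x$. Jensen's inequality and the standard bound on the mean of a convex potential give $f(\bar x)\le\E f(X)\le\min_\K f+d$. By convexity along the segment from $\bar x$ to $X$,
\[
\varphi(X-\bar x)\le1+\frac{f(X)-\min_\K f}{9d},
\]
so $\E\varphi(X-\bar x)\le10/9$. Apply the $M$-estimate to the gauge $\varphi\circ\Sigma^{1/2}$. With Jensen's inequality it gives
\[
\sqrt{\lambda_{\min}(\Sigma)}\,\E\varphi(Z)\le\E\varphi(\Sigma^{1/2}Z)\le C\log^C(d+1).
\]
By Markov's inequality we may take $x_0=\bar x$ and $1/\sigma=4\E\varphi(Z)$. Since $\mu\Sigma\preceq I$, this proves (c). \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
(a) Let $v$ be uniform on $\{\pm1\}^d$. Take $f_1=\frac12\|x-v\|^2$, $f_2=0$ and $\K_1=\K_2=[-d,d]^d$. These instances are in $\mathcal I_d$. With probability $1-o(1)$, the signs of a sample from $\pi$ agree with $v$ in at least $3d/4$ coordinates.

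Suppose the expected cost is at most $\mathcal B$, and stop the protocol after $10\mathcal B$ bits. The output still has this agreement with probability at least $1/2$. For fixed randomness it takes at most $2^{10\mathcal B+1}$ values. By Hoeffding's inequality, each value succeeds for at most a fraction $e^{-d/8}$ of the vectors $v$. Hence $\mathcal B\ge cd$.

(b) We encode pointer chasing in a chain of constraints split between the agents. Split chains are standard in lower bounds for distributed optimization \cite{AS}. The agents hold maps $\phi_1,\phi_2:[n_0]\to[n_0]$. Let $i(j)=1$ for odd $j$ and $i(j)=2$ for even $j$, and put $a_0=1$ and $a_j=\phi_{i(j)}(a_{j-1})$. By \cite{NW}, a randomized protocol that finds the parity of $a_k$ with error $1/3$ and fewer than $k-1$ messages needs at least $cn_0/k^2-Ck\log n_0$ bits.

Take $\mathcal B$ to be an integer, and set
\[
n_0=\mathcal B^4,\qquad s=C\sqrt{\log\mathcal B},\qquad k=\lfloor c(d/s^2)^{1/3}\rfloor,\qquad H=8ks .
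\]
We may assume $k\ge8$, since (a) already forces one round. From the shared randomness, draw independent uniform unit vectors $u_{j,a}$ for $0\le j<k$ and $a\in[n_0]$, and two more, $w_0$ and $w_1$. Call these \emph{codewords}, and put $u_{k,a}:=w_{a\bmod2}$. For $1\le j\le k$, agent $i(j)$ imposes
\begin{equation}\label{eq:links}
\ip{u_{j-1,a}-u_{j,\phi_{i(j)}(a)},\,x}\le s\qquad\text{for all }a\in[n_0].
\end{equation}
Both agents also impose $\ip{w_0+w_1,x}\le5H/4$ and $\|x\|\le3\sqrt d$. Finally, $f_2=0$ and
\[
f_1(x)=\tfrac12\|x\|^2+\psi(x),\qquad \psi(x):=d\,(1-\ip{u_{0,1},x}/H)^2 .
\]
Let $\mathcal A$ be the event that $\|Z\|\le2\sqrt d$ and $|\ip{u,Z}|\le s/4$ for every codeword $u$. Its probability is at least $3/4$, and on it $Z\in\K$ and $f(Z)\le10d$. Also $f\ge0$, $f(0)=d$ and $B(0,1)\subset\K$. So the instance is in $\mathcal I_d$.

Let $\Pi=\{u_{j,a_j}:0\le j\le k\}$ and $v=H\sum_{u\in\Pi}u$, so that $\E\|v\|^2\le128k^3s^2$. Each codeword $u$ is independent of $v-H\mathbf 1_{u\in\Pi}\,u$. By Markov's inequality, concentration on the sphere and a union bound, with probability at least $0.98$,
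\[
\|v\|^2\le d/32\qquad\text{and}\qquad|\ip{u,v}-H\mathbf 1_{u\in\Pi}|\le s/4\quad\text{for every codeword }u .
\]
Assume that this holds. In \eqref{eq:links}, the successor of a codeword in $\Pi$ is also in $\Pi$. Hence on $\mathcal A$ we have $v+Z\in\K$ and $\psi(v+Z)\le d/256$. Shifting the Gaussian by $v$ and restricting to $\mathcal A\cap\{\ip{v,Z}\le0\}$ gives
\[
\E\big[\mathbf 1_\K(Z)e^{-\psi(Z)}\big]\ge\tfrac14e^{-d/64-d/256}\ge\tfrac14e^{-d/32}.
\]
On $\{\ip{u_{0,1},x}\le3H/4\}$ we have $\psi\ge d/16$, so this set has $\pi$-measure at most $4e^{-d/32}$.

For every other $x\in\K$, summing \eqref{eq:links} along $\Pi$ gives $\ip{w_{a_k\bmod2},x}>5H/8$. The other vector among $w_0,w_1$ then has inner product less than $5H/8$. Thus the output reveals the parity of $a_k$ with probability at least $3/4-0.02-o(1)>2/3$.

A protocol with $t$ rounds gives one with at most $2t+1$ alternating messages, the last announcing the parity. Since $cn_0/k^2-Ck\log n_0>\mathcal B+1$ for large $d$, we must have $2t+1\ge k-1$. \qed

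\section{Proofs of the Technical Lemmas}\label{app:lemmas}
\subsection{Proof of Lemma~\ref{lem:bias}}
Write $x\notin\K$ as $(1+t)y$ with $y\in\partial\K$ and $t>0$. For every $t'\ge0$ we have $\K_i+B(0,rt')\subset(1+t')\K_i$. So some $\K_i$ is at distance at least $rt$ from $x$. Since $\|\nabla f\|\le2NLR$ on $\K$, convexity gives
\[
U(x)\ge f(y)-(A-d)t+\frac{r^2t^2}{2\gamma}.
\]
Let $a=A\sqrt\gamma/r=\varepsilon/20$. The right side is at least $\min_\K f-a^2/2$, which proves the second claim.

Now integrate $e^{-U}$ along the ray through $y$, with the polar weight. The part outside $\K$ is at most
\[
e^{-f(y)}\int_0^\infty e^{At-r^2t^2/(2\gamma)}\,dt\le e^{-f(y)}\,\frac{5a}{A}.
\]
The part inside $\K$ is at least
\[
e^{-f(y)}\int_0^1e^{-(A-d)t}(1-t)^{d-1}dt\ge e^{-f(y)}\int_0^1(1-t)^{A-1}dt=\frac{e^{-f(y)}}A .
\]
Since $\pi$ is $\pi^\gamma$ conditioned on $\K$, we get $\TV(\pi^\gamma,\pi)=\pi^\gamma(\K^c)\le5a$. \qed

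\subsection{Proof of Lemma~\ref{lem:rep}}
Let $F=\nabla U(X)$ and let $p_j$ be as in \eqref{eq:beta}. Then $P_j=G_j+p_j$, where
\begin{equation}\label{eq:split}
dG_j=-\omega_jG_j\,dt+\sqrt{2\omega_j}\,dB_j,\quad G_j(0)=P_j(0),\qquad \dot p_j=-F-\omega_jp_j,\quad p_j(0)=0 .
\end{equation}
Put $p_{J+1}=0$ and $v_j=j(p_j-p_{j+1})$. Summation by parts gives $\sum_jv_j=\sum_jp_j$. For $j<J$ the force cancels in $\dot v_j$, and $\omega_{j+1}=2\omega_j$ gives
\[
\dot v_j+\omega_jv_j=j\omega_jp_{j+1}=\sqrt{2\omega_j}\,\beta_{j,t}.
\]
Also $\dot v_J+\omega_Jv_J=-JF=\sqrt{2\omega_J}\,\beta_{J,t}$. Therefore $Q_j:=G_j+v_j$ satisfies
\[
dQ_j=-\omega_jQ_j\,dt+\sqrt{2\omega_j}\,dY_j,\qquad Q_j(0)=P_j(0),\qquad \dot X=\sum_jQ_j .
\]
Solving for $Q_j$, integrating in time and integrating by parts gives \eqref{eq:X}. \qed

\subsection{Proof of Lemma~\ref{lem:mix}}
Let $\nu=\Law(X_0)$, $G=\sum_jG_j$ and $\chi(t)=\sum_je^{-\omega_j|t|}$. By \eqref{eq:split},
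\begin{equation}\label{eq:volterra}
\dot X_t=G(t)-\int_0^t\chi(t-u)\nabla U(X_u)\,du ,
\end{equation}
where $G$ is a centered Gaussian process with covariance $\chi(t-u)I$, independent of $X_0$. By Gronwall's inequality, the solution on $[0,T]$ is continuous under uniform perturbations of $\int_0^\cdot G$, $\chi$ and $\nabla U$.

We may assume that $U$ is $C^2$ and $\nu$ has a positive density. Indeed, symmetric mollification approximates $U$ and $\nabla U$ uniformly and preserves strong convexity and smoothness. We can also mix $\nu$ with a vanishing amount of the target. The claimed inequality passes to both limits by convexity and lower semicontinuity of relative entropy.

On $[-T,T]$, expand $\chi(t)=\sum_{k\ge0}a_k\cos(\lambda_kt)$ with $\lambda_k=k\pi/T$. Direct integration gives
\[
a_0=\sum_j\frac{1-e^{-\omega_jT}}{\omega_jT}\ge1-e^{-1},\qquad
a_k=\frac2T\sum_j\frac{\omega_j(1-(-1)^ke^{-\omega_jT})}{\omega_j^2+\lambda_k^2}>0\quad(k\ge1).
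\]
The coefficients are summable. For $q=(q_0,\dots,q_m)\in\R^{(m+1)d}$, define
\[
x(q)=\sum_{k=0}^m\sqrt{a_k}\,q_k,\qquad V(q)=U(x(q))+\frac12\sum_{k=1}^m\lambda_k^2\|q_k\|^2 .
\]
The function $V$ is convex and smooth. Under $\nu_*\propto e^{-V}$, the vectors $x(q),q_1,\dots,q_m$ are independent, with $x(q)\sim\pi^\gamma$ and $q_k\sim\mathcal N(0,\lambda_k^{-2}I)$.

Let $\tilde\nu$ be the same law with $x(q)\sim\nu$ instead. Then $\KL(\tilde\nu\|\nu_*)=\KL(\nu\|\pi^\gamma)$. A coupling that moves only $q_0$, together with Talagrand's inequality for the 1-strongly log-concave $\pi^\gamma$, gives
\[
\mathcal W_2^2(\tilde\nu,\nu_*)\le\frac{\mathcal W_2^2(\nu,\pi^\gamma)}{a_0}\le\frac{2\,\KL(\nu\|\pi^\gamma)}{a_0} .
\]
Run the Hamiltonian flow of $V$ from $\tilde\nu\otimes\mathcal N(0,I)$ and put $X^m_t=x(q(t))$. By data processing and Lemma~\ref{lem:msww} with $T=5$,
\begin{equation}\label{eq:contract}
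\KL(\Law(X^m_\tau)\|\pi^\gamma)\le\Big(\frac89+\frac2{75(1-e^{-1})}\Big)\KL(\nu\|\pi^\gamma)\le0.95\,\KL(\nu\|\pi^\gamma).
\end{equation}
The equations of motion are $\ddot q_k=-\lambda_k^2q_k-\sqrt{a_k}\,\nabla U(X^m)$. By variation of constants, $X^m$ solves \eqref{eq:volterra} with $\chi$ and $G$ replaced by
\[
\chi^m(t)=\sum_{k\le m}a_k\cos(\lambda_kt),\qquad
G^m(t)=\sum_{k\le m}\sqrt{a_k}\big(\dot q_k(0)\cos(\lambda_kt)-\lambda_kq_k(0)\sin(\lambda_kt)\big).
\]
Since $\lambda_0=0$, the process $G^m$ does not involve $q_0(0)$. It is therefore centered Gaussian with covariance $\chi^m(t-u)I$, and independent of $X^m_0$.

Use the same initial point and the same Gaussian coefficients for all $m$. Then $\chi^m\to\chi$ uniformly, and $G^m$ converges in $L^2(\Omega\times[0,T])$ to a process with the law of $G$. Hence $X^m_\tau\to X_\tau$ in law, and \eqref{eq:contract} passes to the limit. \qed

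\subsection{Proof of Lemma~\ref{lem:fit}}
By Lemma~\ref{lem:bias}, $U(0)-\min U\le\Delta+1$. Smoothness gives $\|\nabla U(0)\|^2\le2\Lambda(\Delta+1)$, and hence
\[
U(x)-\min U\le2(\Delta+1)+\Lambda\|x\|^2 .
\]
Strong convexity bounds $\int e^{-(U-\min U)}$ by the standard Gaussian integral. So the density of $\mathcal N(0,I/(2\Lambda))$ relative to $\pi^\gamma$ is at most $e^{2\Delta+2}(2\Lambda)^{d/2}$.

The convex set $(\mathcal S-x_0)/\sigma$ has Gaussian measure at least $3/4$. It contains $B(0,1/2)$, since otherwise it would lie in a half-space of smaller measure. Its gauge is thus 2-Lipschitz, with Gaussian median at most one. For $s=\min\{1,\sigma\}/(1+2t)$, Gaussian concentration gives $\PP(x_0+sZ\notin\mathcal S)\le e^{-t^2/2}$.

On $\mathcal S$ we have $U\le\min U+1+10(d+\Delta)$. Everywhere we have $U(x)-\min U\le\frac\Lambda2\|x-x_*\|^2$, and $\|x_0\|\le R$. By the Cauchy--Schwarz inequality,
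\[
\E U(x_0+sZ)-\min U\le1+10(d+\Delta)+\Theta^Ce^{-t^2/4}.
\]
Take $t=C\sqrt{\log\Theta}$. \qed

\subsection{Proof of Lemma~\ref{lem:energy}}
\emph{Moments.} At every time, the law of $(X,P)$ is at most $e^D$ times the invariant law. Let $\zeta$ be any of $X_t-x_*$, $P_j(t)$ and $J^{-1/2}\sum_jP_j(t)$. Under the invariant law, $\zeta$ is 1-strongly log-concave on $\R^d$ with mode zero. Under the actual law we therefore have $\PP(\|\zeta\|>\sqrt d+u)\le e^{D-u^2/2}$ for $u\ge0$, and
\begin{equation}\label{eq:moments}
\E\|\zeta\|^4\le CD^2 .
\end{equation}
Jensen's inequality and Lemma~\ref{lem:fit} give $U(x_0)\le\min U+D$. So $\|x_0-x_*\|^2\le2D$ and $\E\|X_t-x_0\|^2\le CD$.

\emph{Energy balance.} Write $F=\nabla U(X)$ and $G=\sum_jG_j$. By \eqref{eq:split} and $\dot X=G+\sum_jp_j$,
\[
\frac d{dt}\Big(U(X)+\frac12\sum_j\|p_j\|^2\Big)=\ip{F,G}-\sum_j\omega_j\|p_j\|^2 .
\]
Therefore
\begin{equation}\label{eq:balance}
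\mathcal E:=\E\int_0^T\sum_j\omega_j\|p_j\|^2dt\le\E U(X_0)-\min U+\E\int_0^T\ip{F,G}\,dt .
\end{equation}
Convexity and a dilation about $x_*$ give $\E_{\pi^\gamma}e^{(U-\min U)/2}\le2^d$. By the density bound and Jensen's inequality, $\E U(X_0)-\min U\le2(D+d\log2)\le4D$.

\emph{Comparison with the inscribed Gaussian.} For each $t$, the vector $G(t)/\sqrt J$ is exactly standard Gaussian, whatever the law of $X_0$. It is correlated with $F_t$, but convexity gives the pointwise inequality
\[
\frac s{\sqrt J}\ip{F_t,G(t)}\le\ip{F_t,X_t-x_0}+U\Big(x_0+\frac{sG(t)}{\sqrt J}\Big)-U(X_t).
\]
By Lemma~\ref{lem:fit},
\begin{equation}\label{eq:compare}
\E\ip{F_t,G(t)}\le\frac{\sqrt J}s\Big(\E\ip{F_t,X_t-x_0}+D\Big).
\end{equation}

\emph{Virial identity.} Apply It\^o's formula to $\ip{P_1,X-x_0}$. The stochastic integral has mean zero by \eqref{eq:moments}, so
\[
\E\int_0^T\ip{F,X-x_0}\,dt=-\Big[\E\ip{P_1,X-x_0}\Big]_0^T+\E\int_0^T\Big\langle P_1,\ \sum_jP_j-\omega_1(X-x_0)\Big\rangle dt\le C\sqrt J\,D .
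\]
With \eqref{eq:balance} and \eqref{eq:compare}, this gives $\mathcal E\le CJD/s$.

Finally, $\E\|F_t\|^2\le\Lambda^2\E\|X_t-x_*\|^2\le C\Lambda^2D$ and $\omega_J\ge\Lambda^2$. By \eqref{eq:beta},
\[
\E\int_0^T\|\beta_t[F]\|^2dt\le\frac{J^2}4\,\mathcal E+\frac{J^2}{2\omega_J}\,\E\int_0^T\|F_t\|^2dt\le CJ^3D/s .
\]
This completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:disc}}
All constants here are independent of $n$. The formulas \eqref{eq:beta} and \eqref{eq:X} give
\begin{equation}\label{eq:lip}
\|\beta_t[F]\|\le\Theta^C\Big(\|F_t\|+\int_0^t\|F_u\|\,du\Big),\qquad
\|\mathsf X_t[Y]-\mathsf X_t[Y']\|\le\Theta^C\int_0^t\|Y-Y'\|\,du .
\end{equation}
Since $\|\nabla U_i(\hat X_t)\|\le\Theta^C\eta^{-1/4}$, the bound on $b_k^{(i)}$ follows.

Now work with the exact process. Put $F=\nabla U(X)$ and $\beta_t=\beta_t[F]$. Build $\hat X$ from $\bar Y(t)=Y(\underline t)$, and let $\hat\beta_t=\beta_{\underline t}[\nabla U(\hat X)]$.

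By \eqref{eq:moments}, the second moments of $\dot X$, $F$, $p_j$, $\dot p_j$ and $\beta$ are at most $\Theta^C$ at all times. Hence
\[
\E\|X_t-X_{\underline t}\|^2+\E\|\beta_t-\beta_{\underline t}\|^2+\E\|Y(t)-\bar Y(t)\|^2\le\Theta^C\eta .
\]
Projection onto $B(0,\eta^{-1/4})$ is 1-Lipschitz, and its mean squared displacement of $X_t$ is at most $\eta^{1/2}\E\|X_t\|^4$. Lemma~\ref{lem:rep} and the second bound in \eqref{eq:lip} then give $\E\|X_t-\hat X_t\|^2\le\Theta^C\eta^{1/2}$. The first bound in \eqref{eq:lip} and the linearity of $\beta$ give
\begin{equation}\label{eq:drifterr}
\E\int_0^T\|\beta_t-\hat\beta_t\|^2dt\le\Theta^C\eta^{1/2}.
\end{equation}
The process $\hat Y$ is a Brownian motion with the bounded, piecewise constant drift $\hat\beta$, evaluated on its own past. By Girsanov's theorem, the relative entropy of $(X_0,P(0),Y)$ with respect to $(X_0,P(0),\hat Y)$ is at most half the left side of \eqref{eq:drifterr}. Pinsker's inequality gives the total variation bound.

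Finally, $\sum_k\|b_k\|^2=\int_0^T\|\hat\beta_t\|^2dt$. The last claim follows from \eqref{eq:drifterr}, Lemma~\ref{lem:energy} and $\E\|\beta_t\|^2\le\Theta^C$. \qed

\subsection{Proof of Lemma~\ref{lem:sim}}
Fix the accepted prefix $y_1,\dots,y_a$. Let $\QQ$ be the law of a proposal, including the sketch vectors $z=(z_l^m)$ and $z'$. Let $\PP$ be the law under which $y$ instead continues according to \eqref{eq:chain}, still independently of $z$ and $z'$. Put
\[
E(k)^2=\sum_{a<l\le k}\|b_l\|^2,\qquad \alpha=\frac1{4(h+2)},\qquad \delta_1=ne^{-\ell/8}.
\]
We may assume $\ell\ge2(h+2)$.

\emph{Accuracy of the sketches.} Given $y$ and before rounding, $\hat E(k)^2$ is $E(k)^2/\ell^3$ times a chi-squared variable with $\ell^3$ degrees of freedom. So $|\hat E(k)-E(k)|>\alpha E(k)$ has probability at most $2e^{-\ell^3\alpha^2/2}\le2e^{-\ell/8}$. Rounding changes $\hat E(k)$ by at most $e^{-\ell}\le\alpha\theta$. Each agent's contribution to a sketch is conditionally Gaussian with variance at most $n$, so the probability that any is truncated is $\mathcal O(\delta_1)$. Thus, under both $\PP$ and $\QQ$, with probability $1-\mathcal O(\delta_1)$,
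\begin{equation}\label{eq:good}
|\hat E(k)-E(k)|\le\alpha\,(E(k)+\theta)\qquad\text{for all }a<k\le n .
\end{equation}

\emph{Bisection finds a stopping time.} Let $k_*$ be the first index that fires. Given $z$, it is a stopping time for $y$, because $\hat E(k)$ depends only on the past, including its rounding. Suppose that \eqref{eq:good} holds and that $k'>a$ does not fire. Then $E(k')+\theta\le2(h+2)\theta$. Since $E$ is nondecreasing, for $a<k<k'$ we get
\[
\hat E(k)\le\hat E(k')+2\alpha\,(E(k')+\theta)<(2+\lev(k'))\,\theta .
\]
So no index $k<k'$ with $\lev(k)>\lev(k')$ fires. The interior indices of the left half of a dyadic interval have higher level than its midpoint. Hence the bisection never discards $k_*$, and it returns $k_*$.

Write $E_*=E(k_*)$. Since $k_*-1$ does not fire and $\|b_{k_*}\|\le\theta$, the event \eqref{eq:good} also gives
\begin{equation}\label{eq:block}
E_*\le2(h+2)\theta\le1/\ell,\qquad\text{and}\qquad E_*\ge\theta/2\ \text{ unless }k_*=n .
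\end{equation}

\emph{The accepted block has nearly the right law.} Let $S$ and $S'$ now denote the unrounded sums up to $k_*$. Let $\mathcal F$ be generated by $z$ and the stopped block. By optional stopping, the density of $\PP$ with respect to $\QQ$ on $\mathcal F$ is $w=e^{S-E_*^2/2}$. Given $\mathcal F$, we have $S'\sim\mathcal N(0,E_*^2)$, and therefore
\begin{equation}\label{eq:cos}
w=\E_\QQ\big[e^S\cos S'\,\big|\,\mathcal F\big].
\end{equation}
Let $\mathcal A=\{E_*\le1/\ell,\ |S|\le1\}\in\mathcal F$. The variable $S$ under $\QQ$, and $S-E_*^2$ under $\PP$, are stopped martingales with conditionally Gaussian increments and total conditional variance $E_*^2$. The exponential martingale inequality and \eqref{eq:block} give
\[
\PP(\mathcal A^c)+\QQ(\mathcal A^c)\le\mathcal O(\delta_1)+4e^{-\ell^2/8}=\mathcal O(\delta_1).
\]
Let $g$ be $e^{S-1}\cos S'$ clipped to $[0,1]$. On $\mathcal A$, the clipping acts only if $|S'|>1$, which has conditional probability at most $2e^{-\ell^2/2}$. By \eqref{eq:cos},
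\[
\E_\QQ\big|e\,\E_\QQ[g\mid\mathcal F]-w\big|\le2e\cdot e^{-\ell^2/2}+e\,\QQ(\mathcal A^c)+\PP(\mathcal A^c)=\mathcal O(\delta_1).
\]
Under $\QQ$, each agent's contributions to $S$ and $S'$ are sub-Gaussian with variance parameter at most $n$. So outside a $\QQ$-event of probability $\mathcal O(\delta_1)$, the actual attempt selects $k_*$, truncates nothing, and accepts with probability $g+\mathcal O(e^{-\ell})$. An attempt therefore succeeds with probability $e^{-1}+\mathcal O(\delta_1)>1/3$. The accepted block, together with $z$, has law within $\mathcal O(\delta_1)$ of $\PP|_{\mathcal F}$.

\emph{Concatenation and cost.} Drawing successive blocks exactly from $\PP|_{\mathcal F}$, with fresh sketches, produces a solution of \eqref{eq:chain}, because every block ends at a stopping time. There are at most $n$ blocks. We can therefore couple the protocol with this solution so that, with probability at least $1-\mathcal O(n\delta_1)-n(2/3)^\ell\ge1-\delta$, all blocks agree, satisfy \eqref{eq:block}, and take at most $\ell$ attempts each.

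On this event, \eqref{eq:block} bounds the number of blocks by $1+4\ell^4\sum_k\|b_k\|^2$. Each attempt uses at most $h\ell^3+2\le\ell^4$ sums. Multiplying these bounds completes the proof. \qed

\end{document}
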